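# A Short Proof and a Correction of the Batch Hill-Climbing Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch Hill-Climbing adapts a policy by trying many random perturbations and keeping the one with the best noisy reward. Song et al. stated a regret bound for this method on strongly concave objectives, allowing bounded adversarial noise and some arbitrarily low readings. We show that the theorem is false as printed: a noiseless quadratic violates it with probability one. We then prove its conclusion, with the published constants, batch size and success probability, under two conditions on the parameters, neither of which can be dropped. The proof rests on one volume comparison and one linear recursion. It also bounds every iterate for every step size, using a smaller batch.

## I. Introduction

Rewards measured on a physical robot are unreliable. Most readings are slightly wrong, and a few, such as those following a fall, are far too low. Song et al. [1] use Batch Hill-Climbing (BHC) to adapt locomotion policies under such noise, and their main theorem bounds its average regret.

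Their proof treats BHC as approximate gradient ascent. It must therefore show that the *winning* perturbation lies in a cone around the gradient, whose angle shrinks with the horizon. This takes Gaussian tail estimates, several families of events, an auxiliary optimum, and a squared-distance potential with random step sizes.

Do we need to know where the winner points? We do not. Up to noise, its value is at least that of any uncorrupted competitor. One competitor in a *fixed* cone is therefore enough to contract the optimality gap.

This argument also reveals that the published statement lacks a hypothesis, so it cannot be proved verbatim. Our contributions are the following:

1. We give a short, self-contained proof that the optimality gap of BHC decays geometrically to an explicit floor (Theorem 1(a), in the Appendix).
2. We deduce the published conclusion, with all of its constants, under two conditions (Theorem 1(b)). One repairs an apparent misprint. The other requires the run to be long enough to cross the domain.
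3. We give counterexamples showing that the conclusion fails if either condition is removed (Section V).

## II. Related Work

### A. Hill-Climbing

Song et al. [1] derive BHC from Gradientless Descent [2], which is analyzed through the geometry of level sets and searches over several radii. Their own proof follows the pattern of the regret analysis of online gradient descent [3]. We know of no other proof of their theorem and no earlier correction.

### B. Random Direct Search

The closest argument to ours is that of Bergou, Gorbunov and Richtárik [4, Lemma 3.5 and Theorem 5.2]. They combine smoothness and convexity into a linear recursion for the expected gap of a noiseless three-point method. We use their recursion, applied to each run instead of in expectation.

The other ingredients are also known. Gratton et al. [5] base their analysis on a random batch containing one well-aligned direction. Evaluation errors enter the descent inequality additively in Chayti et al. [6, Lemma 3.1], and convergence to a noise floor is proved for line searches in [7]. Estimating a spherical cap by comparing volumes is standard [8]. What we add is that these tools replace the whole argument of [1], including its treatment of corruptions, together with the corrected statement and the counterexamples.

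## III. Preliminaries

### A. Problem Setup

Let $f:\mathbb R^d\to\mathbb R$ be differentiable and concave. Let $\Omega$ be a compact set of diameter at most $D$ on which $\|\nabla f\|\le L$, and let $\theta^{\rm opt}$ maximize $f$ on $\Omega$. We assume that $f$ is *$(\mu,\rho)$-strongly concave*, meaning that $0<\mu<\rho$ and, for all $x,y\in\Omega$,

$$-\frac\rho2\|y-x\|^2\le f(y)-f(x)-\nabla f(x)^\top(y-x)\le-\frac\mu2\|y-x\|^2. \tag{1}$$

The perturbations in [1] are $\sigma\mathbf g$, with $\mathbf g$ a Gaussian vector normalized to length $\sqrt d$. Equivalently, they are $ru$ with $u$ uniform on the unit sphere and

$$r=\sigma\sqrt d.$$

In step $t=0,\dots,T-1$, BHC draws independent directions $u^1,\dots,u^P$. It takes $\theta_{t+1}$ to be a point with the largest observed value $f(\theta)+\varepsilon$ among

$$\theta_t,\quad\theta_t+ru^1,\quad\dots,\quad\theta_t+ru^P.$$

Every error satisfies $\varepsilon\le\Lambda$. Up to $W$ of the $P$ trials are *corrupted*, and their errors have no lower bound. The others are *clean* and have $|\varepsilon|\le\Lambda$. We write

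$$\Delta_t=f(\theta^{\rm opt})-f(\theta_t),\qquad R_T=\frac1T\sum_{t=0}^{T-1}\Delta_t.$$

We adopt three conventions that the proof in [1] uses implicitly:

- All queried points lie in $\Omega$. In particular, $r\le D$.
- The corrupted indices of a step are fixed before its directions are drawn. The values of the errors may depend on everything.
- The dimension is $d\ge2$.

### B. The Published Guarantee

Let $s>0$ and $K=D^2/2+(L+4L^2/\sqrt T)^2+8DL^2$. The theorem in the appendix of [1] assumes

$$\phi>\frac{4(\rho-\mu)\sqrt{Td}\,\sigma}{7}+\frac{16\Lambda\sqrt T}{7\sigma\sqrt d}=\frac{4\sqrt T}{7}\Big((\rho-\mu)r+\frac{4\Lambda}{r}\Big), \tag{3}$$

$$P\ge W+e^{3sd\log(d)\sqrt T}, \tag{4}$$

$$\sigma\le4\sqrt{\Lambda/(7\sqrt d)}. \tag{5}$$

It asserts that, with probability at least $1-Te^{-s}$, at least one of the following holds:

- **(A)** $R_T\le K/\sqrt T+D\phi$.
- **(B)** $\Delta_i\le D\phi$ for some iterate $\theta_i$.

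## IV. Batch Hill-Climbing as a Contraction

### A. Overview

A random direction has cosine at least $7/8$ with the gradient with probability at least $4^{-d}$. If one clean trial has such a direction, then $\Delta_{t+1}\le(1-\lambda)\Delta_t+\lambda F$, where

$$\lambda=\frac{7r}{8D},\qquad F=\frac{4D}{7}\Big(\rho r+\frac{4\Lambda}{r}\Big).$$

For $P\ge W+4^ds$, summing this recursion gives

$$R_T\le\frac{8LD^2}{7rT}+F$$

with probability at least $1-Te^{-s}$. This proves the informal bound $c_1/\sqrt T+c_2$ announced in [1, Sec. IV-B], with $1/T$ in place of $1/\sqrt T$. For $r=2\sqrt{\Lambda/\rho}$, the floor is $F=\frac{16}{7}D\sqrt{\rho\Lambda}$.

### B. Corrected Conditions

To obtain the exact conclusion "(A) or (B)", we replace (5) by

$$\sigma\le4\sqrt{\Lambda/(7d)}\qquad\text{or}\qquad(\rho-\mu)\sqrt T\ge\tfrac72\mu, \tag{6}$$

and we require

$$rT\ge\tfrac87D\log(8L/\phi). \tag{7}$$

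Each change corresponds to a step of the original proof, which uses the effective step sizes $\eta_t=r/\|\nabla f(\theta_t)\|$.

*Upper bound on the step.* That proof needs $\eta_t\le1/\sqrt T$ whenever $\|\nabla f(\theta_t)\|>\phi$. The noise term in (3) supplies this under the first option of (6), so the inner $\sqrt d$ in (5) appears to be a misprint for $d$. The second option places no upper bound on $\sigma$. It holds, for example, whenever $\rho\ge2\mu$ and $T\ge13$.

*Lower bound on the step.* That proof also bounds $\sum_t\|\theta_t-\theta^*\|^2(1/\eta_t-1/\eta_{t-1})$ by $D^2\sqrt T$, where $\theta^*$ is its auxiliary optimum. This calls for a *lower* bound on $\eta_t$, which the hypotheses do not provide. Condition (7) bounds from below the distance $rT$ that the run can travel.

The formal statement and its complete proof are in the Appendix.

## V. Counterexamples and Discussion

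This section answers three questions:

- Can (7) be dropped?
- Can (5) be kept in place of (6)?
- Are the conventions on the dimension and the adversary needed?

Throughout, $f(\theta)=-\|\theta\|^2/2$, the domain $\Omega$ is the ball of radius $4$ about the origin, and $\|\theta_0\|=1$. We take $\mu=1$, $D=8$ and $L=4$.

In the first two examples all evaluations are exact and $W=0$. We take $T\ge10^8$, $\phi=5/\sqrt T$, $s=\log(2T)$, and any $P$ satisfying (4). The published success probability is then at least $1/2$. Since $K<1073$,

$$K/\sqrt T+D\phi<1113/10^4<1/8.$$

A run whose gaps are all at least $1/8$ therefore violates both (A) and (B).

### A. Short Steps

Take any $d\ge2$, with $\rho=2$, $r=1/(2T)$ and $\Lambda=r^2$. Conditions (5) and (6) hold, and the right side of (3) is $10/(7\sqrt T)<\phi$.

Every queried point is within $rT=1/2$ of $\theta_0$. Hence $\Delta_t\ge1/8$ for all $t\le T$, and the published conclusion fails with probability one. Here $rT=D/16$, so (7) is sharp up to its constant and its logarithm.

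### B. Long Steps

Take $d=T^2$, $\sigma=3/T$, $\rho=1+1/T$ and $\Lambda=4/T$, so that $r=3$. Condition (5) reads $9/T^2\le64/(7T^2)$, which is true. The right side of (3) is $100/(21\sqrt T)<\phi$, and (7) holds as well.

Every trial point has norm between $2$ and $4$, so it is worse than $\theta_0$. The algorithm never moves, and $\Delta_t=1/2$ however long it runs. Adding (7) alone therefore does not repair the published statement.

### C. The Dimension and the Adversary

Take $\rho=2$, $r=T^{-3/4}$, $\Lambda=r^2$ and $\phi=3T^{-1/4}$, with all uncorrupted evaluations exact. Fix $T$ large enough that (3) and (5)–(7) hold and $K/\sqrt T+D\phi<1/2$. A run that never moves then violates (A) and (B).

If $d=1$, condition (4) permits $P=1$ and $W=0$ for every $s$. The run never moves with probability $2^{-T}$, which exceeds $Te^{-s}$ for large $s$.

Now let $d\ge2$, and let the adversary see the directions before choosing which to corrupt. Fix $s=\log(2T)$ and $N=P-W$ satisfying (4), and let $W\to\infty$. With probability tending to one, every batch contains $N$ directions with $u^\top\theta_0\ge0$. Corrupting all the others keeps the run at $\theta_0$. Remark 2 gives a batch size that does withstand this stronger adversary.

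## VI. Conclusion

Comparing the winner of a batch with one clean competitor reduces the analysis of BHC to a linear recursion. The theorem of [1] is false as printed, but its conclusion follows from this recursion under (6) and (7). We have not determined whether the logarithm in (7) can be reduced.

## References

[1] X. Song, Y. Yang, K. Choromanski, K. Caluwaerts, W. Gao, C. Finn, and J. Tan. Rapidly adaptable legged robots via evolutionary meta-learning. arXiv:2003.01239, 2020.

[2] D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, and Q. Zhang. Gradientless descent: High-dimensional zeroth-order optimization. In *ICLR*, 2020.

[3] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[4] E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*, 2020. Numbering as in arXiv:1902.03591.

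[5] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.*, 2015.

[6] E. M. Chayti, T. El Bakkali El Kadi, O. Saadi, and M. Jaggi. Stochastic optimization with random search. arXiv:2510.15610, 2025.

[7] A. S. Berahas, L. Cao, and K. Scheinberg. Global convergence rate analysis of a generic line search algorithm with noise. arXiv:1910.04055, 2019.

[8] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## Appendix

We work in the setting of Section III-A. Recall that $r=\sigma\sqrt d$, $\lambda=7r/(8D)$ and $F=\frac{4D}{7}(\rho r+4\Lambda/r)$. Thus $0<\lambda<1$ and $\lambda F=\rho r^2/2+2\Lambda$.

**Theorem 1.** *Let $s>0$.*

*(a) If $P\ge W+4^ds$, then with probability at least $1-Te^{-s}$,*

$$\Delta_t\le(1-\lambda)^t\Delta_0+F\qquad\text{for all }0\le t\le T. \tag{8}$$

*(b) If (3), (4) and (6) hold, then with probability at least $1-Te^{-s}$,*

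$$R_T\le\max\Big\{\frac{K}{\sqrt T},\ \frac{8LD^2}{7rT}\Big\}+D\phi. \tag{9}$$

*If (7) also holds, then (A) or (B) holds with probability at least $1-Te^{-s}$.*

**Remark 1.** When $r\sqrt T\ge8LD^2/(7K)$, inequality (9) is exactly (A), so the published conclusion holds without (7). Part (a) does not use $\mu>0$. The proof is unchanged if $\theta_t$ is left out of the comparison.

**Proof.** Taking $x=\theta_t$ and $y=\theta^{\rm opt}$ in (1) gives $\Delta_t\le a\|\nabla f(\theta_t)\|-\mu a^2/2$, where $a=\|\theta^{\rm opt}-\theta_t\|\le D$. Hence

$$\Delta_t\le D\|\nabla f(\theta_t)\|\le LD\qquad\text{and}\qquad\Delta_t\le\frac{L^2}{2\mu}. \tag{10}$$

*(a)* A uniform direction is $z/\|z\|$, with $z$ uniform in the unit ball. For any unit vector $v$, the ball of radius $1/4$ about $\frac34v$ lies in the unit ball, so it contains $z$ with probability $4^{-d}$. Each of its points makes an acute angle with $v$ of sine at most $1/3$, hence of cosine greater than $7/8$.

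Condition on the past and on the corrupted indices of step $t$. The probability that no clean direction $u$ satisfies

$$u^\top\nabla f(\theta_t)\ge\tfrac78\|\nabla f(\theta_t)\| \tag{11}$$

is then at most $(1-4^{-d})^{P-W}\le e^{-s}$. So, with probability at least $1-Te^{-s}$, every step has such a direction $u$.

The winner's observed value is at least that of $\theta_t+ru$. The winner's error is at most $\Lambda$, and the error at $\theta_t+ru$ is at least $-\Lambda$. By (1), (11) and (10),

$$\begin{aligned}
f(\theta_{t+1})&\ge f(\theta_t+ru)-2\Lambda\\
&\ge f(\theta_t)+\tfrac78r\|\nabla f(\theta_t)\|-\tfrac12\rho r^2-2\Lambda\\
&\ge f(\theta_t)+\lambda(\Delta_t-F).
\end{aligned}$$

That is, $\Delta_{t+1}-F\le(1-\lambda)(\Delta_t-F)$, and (8) follows.

*(b)* It remains to compare constants. We have $K\ge D^2/2+L^2\ge\sqrt2LD$. If $T\le2$ or $2\mu\ge\sqrt T$, then (10) gives $\Delta_t\le K/\sqrt T$ for all $t$, so (A) and (9) always hold. If $s\le\log T$, there is nothing to prove. We may therefore assume $T\ge3$, $2\mu<\sqrt T$ and $s>1$. Then (4) gives $P-W\ge8^{sd}\ge4^ds$, so part (a) applies.

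Either option in (6) gives $\phi>2\mu r$. Under the first, $r^2\le16\Lambda/7$, so (3) yields $\phi>r\sqrt T>2\mu r$. Under the second, (3) yields $\phi>\frac47\sqrt T(\rho-\mu)r\ge2\mu r$. Using (3) once more,

$$\frac FD=\frac47\Big((\rho-\mu)r+\frac{4\Lambda}{r}\Big)+\frac47\mu r<\Big(\frac1{\sqrt3}+\frac27\Big)\phi<\frac78\phi.$$

Thus (8) gives $\Delta_t\le(1-\lambda)^tLD+\frac78D\phi$. Averaging over $t<T$, with $\sum_t(1-\lambda)^t\le1/\lambda$, proves (9). Under (7), we have $(1-\lambda)^T\le e^{-\lambda T}\le\phi/(8L)$. Hence $\Delta_T\le D\phi$, which is (B). ∎

**Remark 2.** If $P\ge2\cdot4^d(W+s)$ replaces the batch conditions, Theorem 1 holds even when the adversary chooses the corrupted trials after seeing the directions. Let $X$ count the directions of a batch that satisfy (11). One of them is clean whenever $X>W$, and Markov's inequality gives

$$\mathbb P[X\le W]\le2^W\,\mathbb E[2^{-X}]\le2^W\big(1-\tfrac12\,4^{-d}\big)^P\le e^{-s}.$$

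The rest of the proof is the same.
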